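# A Short Proof that MAP is NP-hard in Ternary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of de Campos's theorem that marginal MAP is NP-hard in Bayesian network trees with at most three states per variable. The reduction uses no evidence, its parameters are explicit fractions, and its analysis consists of expanding a product and bounding one remainder. A separate argument shows that Boolean trees are tractable, so three states are necessary unless P = NP.

**Keywords:** Bayesian networks, marginal MAP, trees, NP-hardness.

## 1. Introduction

A Bayesian network (BN) describes a joint distribution by giving the distribution of each variable conditional on its parents in a graph (Pearl, 1988). The *maximum a posteriori* (MAP) problem asks for the most probable states of some query variables, when other variables are observed and the rest are summed out. This note concerns how many states per variable are needed to make MAP hard in trees.

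**Definition 1** *A Bayesian network consists of a directed acyclic graph, whose nodes are variables with finitely many states, and a table of rational conditional probabilities for each node given its parents. The probability of a complete configuration is the product of the matching table entries. The treewidth of the network is that of the undirected graph obtained by joining all nodes that have a common child and forgetting directions.*

Numbers are fractions of integers written in binary, and bold letters denote sets or vectors. A network has treewidth at most one exactly when no node has more than one parent.

**Definition 2** *An instance of Decision-MAP-$z$-$w$ is a BN with at most $z$ states per variable and treewidth at most $w$, a set $\mathbf X$ of query variables, states $\mathbf e$ for a disjoint and possibly empty set of evidence variables, and a rational $r$. The question is whether $p(\mathbf x,\mathbf e)>r$ for some configuration $\mathbf x$ of $\mathbf X$. Decision-MAPE-$z$-$w$ asks the same about $p(\mathbf x\mid\mathbf e)$.*

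Table 1 places the results of this note among the known ones.

Table 1: Complexity of MAP with few states per variable.

| Networks | $z$ | Result | Source |
|---|---|---|---|
| unrestricted | 2 | $\mathrm{NP}^{\mathrm{PP}}$-complete | Park and Darwiche (2004) |
| polytrees, $w=2$ | 2 | NP-complete | de Campos (2011) |
| $w=1$ | 5 | NP-complete | de Campos (2011) |
| $w=1$ | 3 | NP-complete | de Campos (2013, 2020); new hardness proof in Section 2 |
| $w=1$ | 2 | in P | Section 3 |

The closest earlier work, and the only proof for ternary trees that I know of, is Theorem 7 of de Campos (2020), first reported in de Campos (2013). From a partition instance $s_1,\dots,s_n$ with total $2S$, it builds a network with $3n+2$ nodes, of which $n+1$ are observed. The objective is proportional to $t(1-t)$, where $t$ is ideally a product of numbers $2^{-s_i/S}$. These numbers are generally irrational, and most of that proof deals with rounding them. It bounds the rounded product in three cases, separates the cases by a derivative argument, and then rounds the threshold.

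The proof below needs none of these steps. It uses $2n$ nodes and no evidence, so it treats MAP and MAPE at once. The idea is to toss $n$ slightly biased coins, one of which, chosen at random, has its bias reversed and multiplied by $n-1$. Each coin is then fair overall, while any two are negatively correlated. These correlations make the most probable outcome a most balanced partition.

Several ingredients are borrowed. From de Campos I keep the partition problem and the use of a three-state chain, with query leaves, that visits its middle state at most once. A uniform hidden selector appears in Park and Darwiche (2004). Expressing partition as a quadratic form in signs is standard (see Lucas, 2014), as is expansion in a small parameter. Goldberg and Rudolf (2017) prove hardness for a related objective, a sum times a product, by way of logarithms.

## 2. Hardness of Decision-MAP-3-1 without Evidence

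The only outside result used in this section is the NP-hardness of the partition problem (Garey and Johnson, 1979): given positive integers $s_1,\dots,s_n$, decide whether $\sum_i s_ix_i=0$ for some $\mathbf x\in\{-1,1\}^n$.

**Theorem 3** *Decision-MAP-3-1 and Decision-MAPE-3-1 are NP-hard, even with Boolean query variables and no evidence.*

$$
\begin{array}{ccccccc}
Y_1&\to&Y_2&\to&\cdots&\to&Y_n\\
\downarrow&&\downarrow&&&&\downarrow\\
X_1&&X_2&&&&X_n
\end{array}
$$

Figure 1: The network of Theorem 3. The $X_i$ are queried and the $Y_i$ are summed out.

Table 2: Parameters of the network. The root $Y_1$ uses the column *pre* with $i=1$.

| $p(Y_i\mid Y_{i-1})$ | $Y_{i-1}=$ *pre* | $Y_{i-1}=$ *mark* or *post* |
|---|---|---|
| $Y_i=$ *pre* | $\frac{n-i}{n-i+1}$ | $0$ |
| $Y_i=$ *mark* | $\frac{1}{n-i+1}$ | $0$ |
| $Y_i=$ *post* | $0$ | $1$ |

| $p(X_i\mid Y_i)$ | $Y_i=$ *pre* or *post* | $Y_i=$ *mark* |
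|---|---|---|
| $X_i=x_i\in\{-1,1\}$ | $\frac12(1+\varepsilon s_ix_i)$ | $\frac12\bigl(1+(1-n)\varepsilon s_ix_i\bigr)$ |

**Proof** Given a partition instance, set

$$
\varepsilon=\frac{1}{4n\prod_i(1+s_i)},\qquad
r=2^{-n}\Bigl(1+\frac{\varepsilon^2}{2}\sum_i s_i^2-\frac{\varepsilon^2}{4}\Bigr),
$$

and build the tree of Figure 1 with the parameters of Table 2. They are valid probabilities because $n\varepsilon s_i<1$. The integer $1/\varepsilon$ has bit length linear in the size of the instance, so the construction takes polynomial time. With no evidence, both decision problems ask whether $p(\mathbf x)>r$ for some $\mathbf x$.

The chain visits *mark* exactly once, and it does so at position $k$ with probability $\frac{1}{n-k+1}\prod_{i<k}\frac{n-i}{n-i+1}=\frac1n$. Hence

$$
2^np(\mathbf x)=\frac1n\sum_{k=1}^n\bigl(1+(1-n)\varepsilon s_kx_k\bigr)\prod_{i\ne k}(1+\varepsilon s_ix_i).
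$$

Multiply out the products. For $I\subseteq\{1,\dots,n\}$, the monomial $\prod_{i\in I}\varepsilon s_ix_i$ has coefficient $1-n$ in the $k$th summand if $k\in I$, and coefficient $1$ otherwise. The average of these coefficients over $k$ is $1-|I|$. Therefore

$$
2^np(\mathbf x)=\sum_I(1-|I|)\prod_{i\in I}\varepsilon s_ix_i
=1-\varepsilon^2\sum_{i<j}s_is_jx_ix_j+R(\mathbf x), \tag{1}
$$

where $R(\mathbf x)$ collects the terms with $|I|\ge3$ and satisfies

$$
|R(\mathbf x)|<n\varepsilon^3\sum_I\prod_{i\in I}s_i=n\varepsilon^3\prod_i(1+s_i)=\frac{\varepsilon^2}{4}. \tag{2}
$$

Since $x_i^2=1$, we have $2\sum_{i<j}s_is_jx_ix_j=(\sum_is_ix_i)^2-\sum_is_i^2$. Subtracting $2^nr$ from (1) thus gives

$$
2^n\bigl(p(\mathbf x)-r\bigr)=\frac{\varepsilon^2}{4}-\frac{\varepsilon^2}{2}\Bigl(\sum_is_ix_i\Bigr)^2+R(\mathbf x).
$$

By (2), the right side is positive when the integer $\sum_is_ix_i$ is zero and negative otherwise. So some $\mathbf x$ has $p(\mathbf x)>r$ if and only if the partition instance has a solution. ■

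## 3. Decision-MAP-2-1 is in P

The proof of the main theorem is now complete. This section is independent of it and shows that the third state cannot be removed unless P = NP. That question was left open by de Campos (2020), and I am not aware of an earlier answer.

For $\mathbf x,\mathbf y\in\{0,1\}^m$, let $\mathbf x\vee\mathbf y$ and $\mathbf x\wedge\mathbf y$ be the coordinatewise maximum and minimum, and let $|\mathbf x|$ be the number of ones. A function $f$ is *submodular* if always $f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\le f(\mathbf x)+f(\mathbf y)$. A positive function $g$ is *log-supermodular* if $-\ln g$ is submodular. Two published results are needed.

1. Summing out variables of a log-supermodular function gives a log-supermodular function. This follows from the four functions theorem of Ahlswede and Daykin (1978); see Lemma 3.2 of Ruozzi (2012).
2. An integer-valued submodular function on $\{0,1\}^m$, given by an evaluation oracle and a bound $M$ on its absolute values, can be minimised in time polynomial in $m$ and $\log M$ (Grötschel et al., 1981).

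**Theorem 4** *Decision-MAP-2-1 and Decision-MAPE-2-1 are solvable in polynomial time.*

**Proof** Let the network have $n$ nodes. We may assume that each has exactly two states, adding a state of probability zero where needed. Let $d$ be the product of the denominators of all table entries, so that every $p(\mathbf x,\mathbf e)$ is a multiple of $1/d$.

To remove zeros, add $\delta=1/(4^{n+1}d)$ to every entry without renormalising, and let $g(\mathbf x)$ be the value that replaces $p(\mathbf x,\mathbf e)$. Variable elimination computes $g(\mathbf x)$ exactly in polynomial time. It is a sum of at most $2^n$ products, each of which has grown by at most $2^n\delta$, so

$$
0\le g(\mathbf x)-p(\mathbf x,\mathbf e)\le\frac1{4d}
\qquad\text{and}\qquad \delta^n\le g(\mathbf x)\le2. \tag{3}
$$

The table of a root is trivially log-supermodular. Any other node has a $2\times2$ table, which is log-supermodular exactly when its determinant is non-negative. Exchanging the two states of that node changes the sign of the determinant. Visiting parents before children, we can therefore label the states $0$ and $1$ so that every table is log-supermodular. This property survives taking products, fixing the evidence and, by the first result above, summing out. Hence $-\ln g$ is submodular.

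To obtain integer values, put $L=16d(n^2+1)$. Let $h(\mathbf x)$ be an integer within distance $1$ of $-L\ln g(\mathbf x)$, computed by a fixed deterministic polynomial-time procedure, and define $f(\mathbf x)=h(\mathbf x)-2|\mathbf x|^2$. For comparable $\mathbf x,\mathbf y$, the submodular inequality is an identity. For incomparable ones, $h$ violates it by at most $4$, whereas

$$
|\mathbf x\vee\mathbf y|^2+|\mathbf x\wedge\mathbf y|^2-|\mathbf x|^2-|\mathbf y|^2
=2\bigl(|\mathbf x|-|\mathbf x\wedge\mathbf y|\bigr)\bigl(|\mathbf y|-|\mathbf x\wedge\mathbf y|\bigr)\ge2.
$$

So $f$ is submodular. Its values have polynomial bit length by (3), and the second result above yields a minimiser $\mathbf x^*$ in polynomial time.

For every $\mathbf x$, the inequality $f(\mathbf x^*)\le f(\mathbf x)$ gives $\ln g(\mathbf x)-\ln g(\mathbf x^*)\le(2n^2+2)/L=1/(8d)$. Thus

$$
g(\mathbf x^*)\ge g(\mathbf x)\Bigl(1-\frac1{8d}\Bigr)\ge g(\mathbf x)-\frac1{4d},
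$$

and (3) implies $p(\mathbf x^*,\mathbf e)\ge p(\mathbf x,\mathbf e)-1/(2d)$. Both probabilities are multiples of $1/d$, so $\mathbf x^*$ is an exact MAP configuration.

Finally, compute $p(\mathbf x^*,\mathbf e)$ and $p(\mathbf e)$ by variable elimination. Compare the former with $r$ for MAP and with $r\,p(\mathbf e)$ for MAPE. This also detects the case $p(\mathbf e)=0$, in which MAPE is answered by whichever convention is adopted. ■

## 4. Conclusion

The hardness of MAP in ternary trees follows from identity (1) and estimate (2). Three states let a chain mark one position uniformly at random, which suffices to make all query variables pairwise negatively correlated and so to encode partition. With two states, the variables of a tree can be relabelled so that all interactions favour agreement, and MAP reduces to submodular minimisation.
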